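# How Much Tail Latency Can Probabilistic Scheduling Save over Lowest-Queue Access in Erasure-coded Storage?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggarwal, Al-Abbasi, Fan and Lan minimize the weighted latency tail probability of erasure-coded storage over probabilistic schedulers, and argue that this improves on reading from the nodes with the lowest queues. We determine how large that improvement can be. Requests are Poisson, nodes serve in arrival order, both policies use the same placement, and a file needs at most $k$ chunks. Suppose a stable probabilistic scheduler misses a deadline $x$ with probability at most $\varepsilon$. On identical nodes with any service time of finite variance, reading from the nodes of least workload misses it with probability at most $k\sqrt\varepsilon$. For shifted exponential service times the bound is $O\big(k(\varepsilon/\ln(1/\varepsilon))^{1-1/e}\big)$, with a constant depending only on the range of the service parameters. This second bound allows heterogeneous nodes and needs $e^{-\alpha x}\le\varepsilon\le1/e$, where $\alpha$ is the smallest exponential rate. For every fixed $(n,k)$ code with $n>k$, we construct systems that attain each bound up to a constant factor as $\varepsilon\to0$. For identical exponential nodes, the bounds and the tightness of the exponent $1-1/e$ also hold when nodes are ranked by queue length.

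## I. Introduction

A file stored with an $(n,k)$ MDS code can be rebuilt from any $k$ of its $n$ chunks. Every request therefore involves a choice of nodes, and it finishes only when the slowest chosen node responds. The obvious choice is the $k$ nodes with the lowest queues. Probabilistic scheduling [2] instead draws the nodes from a fixed distribution, which can be tuned to the arrival rates and the placement.

Aggarwal, Al-Abbasi, Fan and Lan [1] tune this distribution to minimize a bound on the *weighted latency tail probability*, which is the fraction of requests that miss a deadline. They state several times that this gives a lower weighted tail than lowest-queue access. That rule is neither analyzed in [1] nor included among its simulated baselines. We ask whether the statement is true, and how far any better bound or optimizer could take it.

Earlier work gives qualitative answers. Shortest-queue routing is optimal for identical exponential servers without placement constraints [5]. Workload-aware access beats random access under symmetric random placement [6], and stability under placement constraints is understood [7]. Greedy routing can nevertheless be suboptimal [8], and it saturates servers with skewed neighborhoods [9]. Heavy-traffic limits for exponential servers with placement constraints appear in [10], [11]. Probabilistic scheduling has been studied for its tail index under Pareto file sizes [3]; see [4] for a survey. We know of no earlier worst-case comparison of the two tail probabilities over all placements.

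In this paper we give such a comparison. It faces three difficulties: (i) lowest-queue access has no known stationary law for general codes and service times; (ii) the bound must hold uniformly in the loads and the number of nodes; and (iii) a single Chernoff exponent is limited by the busiest node, even if few requests use that node. For general service times we use a renewal inequality. For shifted exponential times we let the auxiliary variable $t$ of [1] depend on the workload instead of the node.

Comparing a greedy choice with a fixed assignment through a potential function is familiar from online load balancing [12], and the constant $1-1/e$ appears for greedy balancing in online matching [13]. Our examples use the effect seen in [9], in which many lightly loaded nodes push a few nodes to high workloads.

Write $P_{\pi}(x)$ and $P_{\rm LQ}(x)$ for the weighted tail probabilities of a stable probabilistic scheduler and of least-workload access. Our contributions are as follows.

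- For identical nodes with finite-variance service times, $P_\pi(x)\ge(P_{\rm LQ}(x)/k)^2$ for every placement and every $\pi$ (Theorem 1).
- For shifted exponential nodes of bounded heterogeneity, if $\max\{P_\pi(x),e^{-\alpha x}\}\le\varepsilon\le1/e$, then $P_{\rm LQ}(cx)=O\big(ke^c(\varepsilon/\ln(1/\varepsilon))^{1-e^{-c}}\big)$ for all $c>0$ (Theorem 2).
- For every fixed code with $n>k$ and fixed $c$, both bounds have the right order in $\varepsilon$ (Theorems 3 and 4). The examples use identical nodes and a prescribed placement. Thus the advantage asserted in [1] can be an unbounded factor.

Section II describes the model. Section III proves the bounds, and Section IV constructs the examples. Section V gives numerical values, and Section VI concludes.

## II. System Model

We use the model of [1]. There are $m$ nodes and finitely many files. File $i$ uses an $(n_i,k_i)$ MDS code on a set $S_i$ of $n_i$ nodes, and its requests form a Poisson process of rate $\lambda_i$. Each request is sent on arrival to $k_i$ nodes of $S_i$. Its latency $L_i$ is the largest of their sojourn times.

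Nodes serve in arrival order. Service times at node $j$ are distributed as $X_j>0$, with $\mathbb EX_j^2<\infty$. All service times and arrival processes are independent. The weighted latency tail probability is $\sum_i(\lambda_i/\lambda)\Pr(L_i>x)$ in steady state.

| Symbol | Meaning |
|---|---|
| $\lambda,\ k$ | $\sum_i\lambda_i$ and $\max_ik_i$ |
| $R$ | Total chunk rate $\sum_i\lambda_ik_i\le k\lambda$ |
| $\bar F_j(s),\ \mu_j$ | $\Pr(X_j>s)$ and $1/\mathbb EX_j$ |
| $\Lambda_j,\ Q_j$ | Arrival rate and sojourn time at node $j$ under $\pi$ |
| $W_j,\ N_j$ | Workload and queue length at node $j$ under lowest-queue access |
| $a_j$ | State-dependent arrival rate at node $j$ under lowest-queue access |

**Probabilistic scheduling.** Each request for file $i$ independently draws a $k_i$-subset of $S_i$, which contains $j$ with probability $\pi_{ij}$. Node $j$ is then an M/G/1 queue with arrival rate $\Lambda_j=\sum_i\lambda_i\pi_{ij}$ and load $\rho_j=\Lambda_j/\mu_j$. We call $\pi$ *stable* if all $\rho_j<1$, and we assume that a stable $\pi$ exists. A late request has between $1$ and $k$ late chunks, so

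$$P_\pi(x)\le B_\pi(x):=\frac1\lambda\sum_j\Lambda_j\Pr(Q_j>x)\le kP_\pi(x).\tag{1}$$

The objective minimized in [1] is a Chernoff upper bound on $B_\pi(x)$. Lower bounds on $P_\pi$ therefore apply to that objective too.

**Lowest-queue (LQ) access.** A request for file $i$ goes to the $k_i$ nodes of $S_i$ with the least workload $W_j$. Ties go to the lower index. When all nodes have the same exponential service time, LQ may also mean the rule that ranks nodes by $N_j$. All statements about such nodes cover both rules.

The chosen nodes minimize $\sum_jh(W_j)$ over $k_i$-subsets of $S_i$ for every nondecreasing $h$. Hence, in every state and for every $\pi$,

$$\sum_ja_jh(W_j)\le\sum_j\Lambda_jh(W_j).\tag{2}$$

For the queue-length rule, (2) holds with $N_j$ in place of $W_j$.

We use the standard drift bound [16]: if a nonnegative function of the state has drift at most $C-f$ with $f\ge0$, then $\mathbb Ef\le C$ in steady state. By (2), the drift of $\sum_j\mu_jW_j^2$ is at most $R\max_j\mu_j\mathbb EX_j^2-2\sum_j(\mu_j-\Lambda_j)W_j$. For the queue-length rule, use $\sum_jN_j(N_j+1)$ in the same way.

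By Foster's criterion, LQ regenerates at the empty state with finite mean cycle length. It converges in total variation to a unique stationary law, uniformly over bounded sets of initial states, and

$$\sum_j(\mu_j-\Lambda_j)\,\mathbb EW_j\le\frac R2\max_j\mu_j\mathbb EX_j^2.\tag{3}$$

## III. Bounds on Tail Latency

Both bounds rest on two relations. Define $(K_jg)(w)=\int_0^\infty\bar F_j(s)g(w+s)\,ds$.

**Lemma 1.** *Under LQ in steady state, for bounded measurable $g$ and bounded nondecreasing $h$,*

$$\mathbb E\big[g(W_j)1_{W_j>0}\big]=\mathbb E\big[a_j(K_jg)(W_j)\big],\tag{4}$$

$$\sum_j\mathbb E[a_jh(W_j)]\le\sum_j\Lambda_j\mathbb Eh(W_j).\tag{5}$$

*Proof.* The quantity $\int_0^{W_j}g$ decreases at rate $g(W_j)1_{W_j>0}$. At rate $a_j$ it makes a jump of mean $(K_jg)(W_j)$. Its net change over a regeneration cycle is zero, which gives (4).

For the workload rule, (5) is the mean of (2). For the queue-length rule, given $N$, the workload $W_j$ is a sum of $N_j$ independent exponentials. So $\mathbb E[h(W_j)\mid N]$ is the same nondecreasing function of $N_j$ at every node, and (2) applies to that function. ∎

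We first allow an arbitrary service time distribution.

**Theorem 1.** *Suppose all nodes have the same service time distribution, with finite variance. For every placement, every stable $\pi$ and every $x\ge0$,*

$$P_{\rm LQ}(x)\le\sqrt{kB_\pi(x)}\le k\sqrt{P_\pi(x)}.$$

*Proof.* Take $\mathbb EX=1$, and let $Y$ have density $\bar F$. Let $J$ be a unit-rate compound Poisson process with jumps distributed as $Y$, and let $\tau_z$ be an independent exponential time of mean $z$. Put $T_z(w)=\Pr(J(\tau_z)>w)$.

By the Pollaczek–Khinchine formula, $T_z$ is the M/G/1 waiting time tail at load $\rho=z/(1+z)$. It satisfies $T_z(w)=\rho\,\mathbb ET_z(w-Y)$ for $w\ge0$. Put $z_j=\rho_j/(1-\rho_j)$ and $\nu_j=\rho_j/R$, so that $\sum_j\nu_j=1$. Sums weighted by $\nu_j$ run over nodes with $\rho_j>0$.

*Step 1: a renewal inequality.* Let $G(w)=R^{-1}\sum_j\mathbb E[a_j1_{W_j>w}]$ be the waiting time tail of a chunk under LQ. Fix $w\ge0$ and put $p_j=\Pr(W_j>w)$. Lemma 1 with $g=h=1_{(w,\infty)}$ gives

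$$\sum_jp_j=R\,\mathbb EG(w-Y),\qquad RG(w)\le\sum_j\rho_jp_j\le\rho\sum_jp_j+\sum_j(\rho_j-\rho)^+ .$$

Thus, for every $z>0$,

$$G(w)\le\rho\,\mathbb EG(w-Y)+(1-\rho)q,\qquad q=\sum_j\nu_j(1-z/z_j)^+ .$$

The bounded function $\Delta=G-q-(1-q)T_z$ vanishes for $w<0$ and satisfies $\Delta(w)\le\rho\,\mathbb E\Delta(w-Y)$ for $w\ge0$. Since $\rho<1$, we get $\Delta\le0$. That is,

$$1-G(w)\ge(1-T_z(w))\sum_j\nu_j\min\{1,z/z_j\}.\tag{6}$$

*Step 2: comparing loads.* Fix $w\ge0$ and omit it from the notation. Suppose $z_j\ge z$, and let $p=z/z_j$. Then $\tau_{z_j}$ is a sum of a geometric number, of mean $1/p$, of independent copies of $\tau_z$. If $J(\tau_{z_j})\le w$, each of the corresponding increments of $J$ is at most $w$. Hence

$$1-T_{z_j}\le\frac{p(1-T_z)}{T_z+p(1-T_z)},\qquad\text{so}\qquad\frac z{z_j}\ge\frac{T_z}{1-T_z}\Big(\frac1{T_{z_j}}-1\Big).$$

*Step 3: choosing $z$.* Let $s=s(w)=\big(\sum_j\nu_jT_{z_j}\big)^{1/2}\in(0,1)$. As $z$ grows, $T_z$ increases continuously from $0$ to $1$, so we may choose $z$ with $T_z=s/2$. Step 2 and the tangent inequality $1/T\ge2/s-T/s^2$ give

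$$\min\{1,z/z_j\}\ge1-\frac{s}{2-s}\cdot\frac{T_{z_j}}{s^2}.$$

This also holds when $z_j<z$, since the left side is then $1$. Now (6) gives

$$1-G\ge\Big(1-\frac s2\Big)\Big(1-\frac s{2-s}\Big)=1-s.$$

So $G(w)\le s(w)$ for all real $w$, where $s(w)=1$ for $w<0$. A union bound over chunks and Jensen's inequality give

$$P_{\rm LQ}(x)\le\frac R\lambda\,\mathbb EG(x-X)\le\frac R\lambda\sqrt{\mathbb E\,s(x-X)^2}=\sqrt{\frac R\lambda B_\pi(x)}.$$

Finally use $R\le k\lambda$ and (1). ∎

**Remark 1.** If $\pi$ loads identical nodes equally, then (6) with $z=z_j$ gives $P_{\rm LQ}(x)\le B_\pi(x)$. On identical nodes, an advantage of more than a factor $k$ therefore requires unequal loads.

We now turn to the shifted exponential service times used in [1], for which $\bar F_j(s)=e^{-\alpha_j(s-\beta_j)^+}$. Let $\alpha=\min_j\alpha_j$, and let $\kappa\ge1$ satisfy $\alpha_j\le\kappa\alpha$ and $0\le\beta_j\le\kappa/\alpha$ for all $j$.

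**Theorem 2.** *For shifted exponential service times, there is a constant $C_\kappa$, depending only on $\kappa$, with the following property. For any placement, any stable $\pi$ and any $\varepsilon$ with $\max\{P_\pi(x),e^{-\alpha x}\}\le\varepsilon\le1/e$,*

$$P_{\rm LQ}(cx)\le C_\kappa\,k\,e^c\left(\frac{\varepsilon}{\ln(1/\varepsilon)}\right)^{1-e^{-c}}\qquad\text{for all }c>0.$$

On identical nodes, $P_\pi(x)\ge e^{-\alpha x}$ holds automatically. On heterogeneous nodes some such condition is needed, since LQ may read from a slow idle node that $\pi$ never uses.

*Proof.* Rescale time so that $\alpha=1$. Put $y=cx$, $H=\ln(1/\varepsilon)\in[1,x]$ and $U=H+\ln H$. Then $U\le x+\ln x\le2x$. For $0\le t\le\alpha_j$ define

$$d_j(t)=1+\alpha_j\int_0^{\beta_j}e^{ts}ds,\qquad r_j(t)=\frac{\alpha_j-t}{d_j(t)}.$$

Direct integration gives $\int_0^\infty\bar F_j(s)e^{ts}ds=1/r_j(t)$ for $t<\alpha_j$. The function $r_j$ decreases from $\mu_j$ to $0$, and we define $\theta_j$ by $r_j(\theta_j)=\Lambda_j$. For $0\le t<1$,

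$$0\le\frac{d_j'}{d_j}\le\kappa,\qquad-(\ln r_j)'(t)\le\frac{1+\kappa}{1-t},\qquad d_j(t)\le\bar d:=1+\kappa^2e^\kappa.\tag{7}$$

*Step 1: the tail under $\pi$.* We show that $\Pr(Q_j>w)\ge e^{-\theta_jw}$ for $w\ge0$ when $\Lambda_j>0$. This is a bound of the classical type in [18]. Omit the index $j$. For $w\ge0$, the function $S(w)=\Pr(Q>w)$ satisfies

$$S(w)=(1-\rho)\bar F(w)+\Lambda\int_0^\infty\bar F(s)S(w-s)\,ds.$$

Let $\tilde S(w)=\min\{1,e^{-\theta w}\}$. Since $\bar F(w+s)\le\bar F(w)\bar F(s)$,

$$\begin{aligned}\Lambda\int_0^\infty\bar F(s)\tilde S(w-s)\,ds&=e^{-\theta w}-\Lambda\int_0^\infty\bar F(w+s)(e^{\theta s}-1)\,ds\\&\ge\tilde S(w)-(1-\rho)\bar F(w).\end{aligned}$$

Thus $\tilde S-S\le\rho\sup(\tilde S-S)^+$, and so $\tilde S\le S$. By (1),

$$\sum_j\Lambda_je^{-\theta_jx}\le\lambda k\varepsilon.\tag{8}$$

*Step 2: a workload-dependent exponent.* Let $\ell(t)=-\ln(1-t)$ and $\gamma=x/(x+\kappa)$. On $[0,y]$, define $t(w)\in(0,1)$ and $Z(w)$ by

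$$Z=xt+\ell(t),\qquad Z(0)=U,\qquad Z'=-\gamma t.$$

Then

$$0<-t'=\frac{\gamma t}{x+1/(1-t)}\le\frac{\gamma t}x.\tag{9}$$

Keep $t$ and $Z$ constant for $w\ge y$. Put

$$h=e^{U-Z}=(1-t)e^{U-xt}.$$

This function is bounded and nondecreasing, with $h(0)=1$. Write $t_0=t(0)$, $t_*=t(y)$ and $h_*=h(y)$.

Set $q_j(w)=h(w)/d_j(t(w))$ and $g_j=\alpha_jq_j-q_j'$, using the left derivative at $y$. By (7) and (9), $(\ln q_j)'\le\gamma t(1+\kappa/x)=t$. Since $t$ is nonincreasing, $q_j(w+s)\le q_j(w)e^{t(w)s}$. Integration by parts gives

$$(K_jg_j)(w)=q_j(w)+\alpha_j\int_0^{\beta_j}q_j(w+s)\,ds\le h(w).$$

Also, since $q_j'\le tq_j$ everywhere and $q_j'=0$ beyond $y$,

$$g_j(w)\ge r_j(t(w))h(w)+\frac{t_*h_*}{\bar d}1_{w>y}.$$

Apply (4) to each $g_j$, sum over $j$, and use (5). This gives

$$\frac{t_*h_*}{\bar d}\sum_j\Pr(W_j>y)\le\sum_j\mathbb E\Big[h(W_j)\big(\Lambda_j-r_j(t(W_j))1_{W_j>0}\big)\Big].\tag{10}$$

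*Step 3: the right side of (10).* Let $A=\min_jr_j(t_0)/\mu_j$. Then

$$1\ge A\ge(1-t_0)e^{-\kappa t_0}\ge1-(1+\kappa)t_0.$$

By (4) with $g=1$, we have $\sum_j\mathbb E[\Lambda_j-\mu_j1_{W_j>0}]=0$. Subtract $A$ times this sum from the right side of (10).

At $W_j=0$, the new integrand is $(1-A)\Lambda_j$. At $W_j=w>0$, write $t=t(w)$ and $h=h(w)$. Since $r_j(t)\ge A\mu_j$ and $h\ge1$, the new integrand is at most

$$(h-1)(\Lambda_j-r_j(t))+(1-A)\Lambda_j\le h\,(\Lambda_j-r_j(t))^++(1-A)\Lambda_j.$$

The positive part vanishes unless $\theta_j<t$. In that case (7) gives

$$1-\frac{r_j(t)}{\Lambda_j}\le\ln\frac{r_j(\theta_j)}{r_j(t)}\le(1+\kappa)\frac{t-\theta_j}{1-t}.$$

Therefore

$$h\,(\Lambda_j-r_j(t))^+\le(1+\kappa)\Lambda_j(t-\theta_j)^+e^{U-xt}\le\frac{1+\kappa}x\Lambda_je^{U-\theta_jx}.$$

Now use (8), $t_0\le U/x$ and $e^U\varepsilon=H\le U$. The right side of (10) is at most $2(1+\kappa)\lambda kU/x$.

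For $g=1_{(y,\infty)}$ we have $(K_jg)(w)\ge\Pr(w+X_j>y)/\alpha_j$. By (4), chunks with sojourn time above $y$ therefore occur at rate at most $\kappa\sum_j\Pr(W_j>y)$. Hence

$$P_{\rm LQ}(y)\le2\kappa(1+\kappa)\bar d\,k\cdot\frac U{xt_*}\cdot\frac1{h_*}.\tag{11}$$

*Step 4: estimating $t_*$ and $h_*$.* If $t_0\le1/2$, then $U\le(x+2)t_0\le3xt_0$. Otherwise $U\le2x\le4xt_0$. By (9), $t_*\ge t_0e^{-c}$. So $U/(xt_*)\le4e^c$.

Next, $Z'=-(Z-\ell(t))/(x+\kappa)$, which gives

$$Z(y)\le Ue^{-\gamma c}+\frac1{x+\kappa}\int_0^y\ell(t(w))\,dw.$$

The first term is at most $Ue^{-c}+(U\kappa/x)\gamma ce^{-\gamma c}\le Ue^{-c}+\kappa$.

Let $\ell_0=\ell(t_0)$. From $x(1-e^{-\ell_0})+\ell_0=U\le x+\ln x$ we get $\ell_0\le1+\ln x$. Changing variables by (9) bounds the second term by

$$\frac1x\int_0^{t_0}\ell(t)\Big(\frac{x+1}t+\frac1{1-t}\Big)dt\le\frac{x+1}x\cdot\frac{\pi^2}6+\frac{\ell_0^2}{2x}\le5.$$

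Thus $1/h_*\le e^{5+\kappa}e^{-U(1-e^{-c})}$. Since $e^{-U}=\varepsilon/H$, the theorem follows from (11). ∎

**Corollary 1.** *Suppose the nodes are identical and shifted exponential. For every placement and every stable $\pi$,*

$$P_\pi(x)\ge c_\kappa\big(P_{\rm LQ}(x)/k\big)^{e/(e-1)},$$

*where $c_\kappa>0$ depends only on $\kappa$. If $P_\pi(x)\le\varepsilon<1/e$, then $P_{\rm LQ}\big(x\ln\ln(1/\varepsilon)\big)\le4C_\kappa k\varepsilon$.*

*Proof.* The first claim is trivial if $P_\pi(x)>1/e$. Otherwise take $c=1$ and $\varepsilon=P_\pi(x)$. For the second, take $c=\ln H$ and note that $H(\varepsilon/H)^{1-1/H}=eH^{1/H}\varepsilon\le4\varepsilon$. ∎

## IV. Systems That Attain the Bounds

Call a system *simple* if its nodes are identical, each file needs one chunk, and each file is stored on one or two nodes. It suffices to construct simple systems.

**Lemma 2.** *Take a simple system with a stable $\pi$, integers $n>k\ge1$, and $\eta>0$. There is a system with the same service time distribution, in which every file uses an $(n,k)$ code, and a stable $\pi'$ for it, such that for all $y\ge0$,*

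$$P'_{\pi'}(y)\le P_\pi(y)+(k-1)\bar F(y)+\eta,\qquad P'_{\rm LQ}(y)\ge P_{\rm LQ}(y)-\eta.$$

*Proof.* Take $\mathbb EX=1$ and a large integer $M$. Build the new system as follows.

- Take $M$ disjoint copies of the simple system, and call their nodes *old*.
- Add $n$ *sink* nodes, holding one $(n,k)$ file of rate $(n/k)(1-1/M)$.
- Replace each file $i$ of each copy by $M$ files of rate $\lambda_i/M$. Store each on its old nodes, on $k-1$ new *private* nodes of its own, and on enough sinks to reach $n$ nodes.
- Index the private nodes first, then the old nodes in their original order, then the sinks.

Let $\pi'$ read the sink file uniformly. For every other file, it reads the private nodes and one old node chosen by $\pi$. This is stable for large $M$. The sink file has weight $O(1/M)$, and a private node is busy with probability $O(1/M)$ under either policy. The first inequality follows.

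Under LQ, the sink file leaves the sinks a total spare capacity of $n/M$. So other requests read a sink at total rate at most $n/M$. Fix one copy. Call a request to it *exceptional* if it reads a sink or finds one of its private nodes busy. Such requests occur at rate $O(1/M)$. Every other request reads its private nodes and the old node that the simple system would choose.

Start the new system in steady state. Couple the old nodes of the copy with the simple system started from the same state. The two agree up to time $\tau$ with probability $1-O(\tau/M)$. By (3) and the symmetry between copies, the mean initial workload of these nodes is bounded uniformly in $M$.

Choosing first $\tau$ and then $M$ large shows that their stationary law tends in total variation to that of the simple system. A non-exceptional request takes at least as long as its chunk at the old node, which gives the second inequality. ∎

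Our main example is a chain. Take $\mathbb EX=1$ and $v=\mathbb EX^2/2$. Fix $\theta_1,\dots,\theta_m>0$, and put $\Theta_j=\theta_1+\dots+\theta_j$. File 1 is stored on node 1, and file $j\ge2$ on nodes $j-1$ and $j$. File $j$ has rate $\lambda_j=1-v\delta\theta_j$, where $\delta>0$ is small. The scheduler $\pi$ reads file $j$ from node $j$.

Limits of the following form are known for exponential servers [10], [11] and for Brownian particles with rank-dependent drift [14]. We give a proof that covers general service times and both LQ rules. Its second step uses the drift method of [15].

**Lemma 3.** *Suppose $\mathbb EX^3<\infty$. As $\delta\to0$, the stationary vector $\delta W$ of the chain under LQ converges in law to $\zeta$, where $\zeta_j=\sum_{i=j}^mE_i/\Theta_i$ and the $E_i$ are independent unit exponentials. Consequently, for $c>0$,*

$$P_\pi(1/\delta)\to\frac1m\sum_je^{-\theta_j},\qquad P_{\rm LQ}(c/\delta)\to\frac1m\sum_j\Pr(\zeta_j>c).$$

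*Proof.* Constants may depend on $m$, $\theta$ and $X$, but not on $\delta$. Let $V$ be the vector that the rule compares, either $W$ or $N$. Let $I_j$ indicate that a request for file $j$ would now go to node $j-1$, with $I_1=I_{m+1}=0$. Then $a_j=\lambda_j(1-I_j)+\lambda_{j+1}I_{j+1}$.

*Step 1: first estimates.* Nodes $1,\dots,j-1$ receive chunks at mean total rate at most $j-1$. So $\lambda_j\mathbb EI_j\le v\delta\Theta_{j-1}$, and $\mathbb EI_j=O(\delta)$.

By (2), the drift of $\sum_jV_j^3$ is at most $-3v\delta\sum_j\theta_jV_j^2+C(1+|V|)$. Hence $\mathbb E|V|^2=O(\delta^{-2})$.

*Step 2: the queues are nearly ordered.* Let $\mathcal K=\{w:w_1\ge\dots\ge w_m\ge0\}$. Let $V^*$ be the Euclidean projection of $V$ on $\mathcal K$, and put $V^\perp=V-V^*$ and $D=|V^\perp|$. With $e_j$ the unit vectors, the drift of $V$ is

$$b=-v\delta\theta+\sum_{j\ge2}\lambda_jI_j(e_{j-1}-e_j)+\sum_j1_{V_j=0}\,e_j.$$

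Since $V^*\in\mathcal K$, we have $\langle V^\perp,e_{j-1}-e_j\rangle\le V_{j-1}-V_j$, and $V_j^\perp\le0$ when $V_j=0$. The rule gives $I_j(V_{j-1}-V_j)=-(V_j-V_{j-1})^+$. Comparing $V$ with its vector of running minima shows that $D\le\sqrt m\sum_{j\ge2}(V_j-V_{j-1})^+$. So, for small $\delta$,

$$\langle V^\perp,b\rangle\le-\frac D{4\sqrt m}.$$

The function $D^3$ has gradient $3DV^\perp$. After a jump $u$, its value is at most

$$|V^\perp+u|^3\le D^3+3D\langle V^\perp,u\rangle+3(D+|u|)|u|^2.$$

Its drift is thus at most $-3D^2/(4\sqrt m)+C(1+D)$, so $\mathbb ED^2=O(1)$. By Cauchy–Schwarz, $\mathbb E[I_j|V_j-V_{j-1}|]\le2\mathbb E[I_jD]=O(\sqrt\delta)$.

For the queue-length rule, $\mathbb E[|W_i-N_i|\mid N]\le\sqrt{N_i}$. Hölder's inequality gives $\mathbb E[I_j|N|^{1/2}]\le(\mathbb EI_j)^{3/4}(\mathbb E|N|^2)^{1/4}=O(\delta^{1/4})$.

Under either rule, then, $\delta W$ is tight, each limit point $\zeta$ lies in $\mathcal K$, and

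$$\mathbb E\big[I_j|W_j-W_{j-1}|\big]\to0.\tag{12}$$

*Step 3: the limiting equation.* Let $\Phi\in C_c^\infty(\mathbb R^m)$ be invariant under permutations and sign changes of the coordinates. Then $\partial_j\Phi(w)=0$ when $w_j=0$, and $|\partial_{j-1}\Phi(w)-\partial_j\Phi(w)|\le C|w_{j-1}-w_j|$.

Stationarity of $\Phi(\delta W)$ and Taylor's formula give

$$0=\delta\sum_j\mathbb E[(a_j-1)\partial_j\Phi]+v\delta^2\sum_j\mathbb E[a_j\partial_j^2\Phi]+O(\delta^3),$$

with derivatives evaluated at $\delta W$. Here

$$\sum_j(a_j-1)\partial_j\Phi=-v\delta\langle\theta,\nabla\Phi\rangle+\sum_{j\ge2}\lambda_jI_j(\partial_{j-1}\Phi-\partial_j\Phi).$$

By (12), the last sum has mean $o(\delta)$. Also $\mathbb E|a_j-1|\to0$. Dividing by $v\delta^2$ yields

$$\mathbb E\big[\Delta\Phi(\zeta)-\langle\theta,\nabla\Phi(\zeta)\rangle\big]=0.\tag{13}$$

*Step 4: identifying the limit.* We use the following uniqueness theorem [17, Chs. 1 and 4]. If $f:\mathbb R^m\to\mathbb R^m$ is bounded and Borel, at most one probability measure integrates $\Delta\varphi-\langle f,\nabla\varphi\rangle$ to zero for all $\varphi\in C_c^\infty(\mathbb R^m)$.

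Let $T$ be an independent uniform signed permutation matrix, and let $\xi=T\zeta$. Applying (13) to $\Phi(w)=\mathbb E\varphi(Tw)$ shows that the law of $\xi$ is such a measure for $f(\xi)=\mathbb E[T\theta\mid\xi]$.

Put $\Psi(\xi)=\sum_j\theta_j|\xi|_{(j)}$, where the absolute values are arranged in decreasing order. Where they are distinct and nonzero, $\xi$ determines $T$, and $T\theta=\nabla\Psi(\xi)$. So we may take $f=\nabla\Psi$ outside a Lebesgue-null set.

Since $\Psi$ is Lipschitz, integration by parts shows that the density proportional to $e^{-\Psi}$ solves the same equation. Hence $\zeta$ has density proportional to $\exp(-\sum_j\theta_j\zeta_j)$ on $\mathcal K$. With $\zeta_{m+1}=0$, we have $\sum_j\theta_j\zeta_j=\sum_j\Theta_j(\zeta_j-\zeta_{j+1})$. The gaps are therefore independent exponentials of rates $\Theta_j$.

Since $\mathbb EI_j\to0$, the scaled latency $\delta L_j$ under LQ converges in law to $\zeta_j$. Under $\pi$, each node is a chain with $m=1$. This gives both limits. ∎

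**Theorem 3.** *Fix any service time distribution with finite third moment, and integers $n>k\ge1$. Let $0<\varepsilon\le e^{-e}$ and $0<c\le\ln\ln(1/\varepsilon)$. There are a system of identical nodes with this distribution in which every file uses an $(n,k)$ code, a stable $\pi$, and a deadline $x$, such that*

$$P_\pi(x)\le\varepsilon,\qquad P_{\rm LQ}(cx)\ge\frac15\left(\frac{\varepsilon}{\ln(1/\varepsilon)}\right)^{1-e^{-c}}.$$

*Proof.* Let $H=\ln(1/\varepsilon)$ and $u=\varepsilon/(3H)$. Take the chain with $\theta_j=\ln(1+j/(mu))$ and $x=1/\delta$. Then

$$\frac1m\sum_je^{-\theta_j}\le\int_0^1\frac{u\,dz}{u+z}=u\ln(1+3He^H)<\varepsilon.$$

Fix $s\in(0,1)$ and let $m\to\infty$. The variance of $\zeta_{\lceil sm\rceil}$ is $\sum_{i\ge sm}\Theta_i^{-2}=O(1/m)$. Since $\Theta_i\le i\theta_i$, the lower limit of its mean is at least

$$\int_s^1\frac{dz}{z\ln(1+z/u)}\ge\int_s^1\frac{dz}{(z+u)\ln(1+z/u)}=\ln\frac{\ln(1+1/u)}{\ln(1+s/u)}.$$

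This exceeds $c$ whenever $s<s_c:=u\big((1+1/u)^{e^{-c}}-1\big)$. The $\zeta_j$ decrease in $j$, so

$$\liminf_{m\to\infty}\frac1m\sum_j\Pr(\zeta_j>c)\ge s_c.$$

Since $c\le\ln H$, we have $u^{-e^{-c}}\ge e$. Hence

$$s_c\ge(1-1/e)\,u^{1-e^{-c}}>\tfrac15(\varepsilon/H)^{1-e^{-c}}.$$

Both required inequalities hold strictly in the limit. Choose $m$ large, then $\delta$ small using Lemma 3. Finally apply Lemma 2, noting that $\bar F(1/\delta)\to0$. ∎

**Remark 2.** Theorem 3 applies to every shifted exponential distribution, so Theorem 2 is tight up to a constant for fixed $c$, $k$ and $\kappa$. The factor $\ln\ln(1/\varepsilon)$ in Corollary 1 is also asymptotically exact. For fixed $\eta\in(0,1)$ and $c=(1-\eta)\ln H$, Theorem 3 gives $P_{\rm LQ}(cx)/\varepsilon\ge e^{H^\eta}/(5H)$, which tends to infinity as $\varepsilon\to0$.

Rare, very long service times attain the square root in Theorem 1.

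**Theorem 4.** *Let $n>k\ge1$ and $0<\varepsilon<1$. There are a two-valued service time distribution depending on $\varepsilon$, a system of identical nodes in which every file uses an $(n,k)$ code, a stable $\pi$, and a deadline $x$, such that, for the workload rule,*

$$P_\pi(x)\le\varepsilon,\qquad P_{\rm LQ}(x)\ge\sqrt\varepsilon-\varepsilon.$$

*Proof.* Choose a rational $d>1$ close to $\varepsilon^{-1/2}$, so that

$$\frac1{d(d+1)}<\varepsilon,\qquad\frac1{d+1}>\sqrt\varepsilon-\varepsilon.$$

Take a small $\phi>0$, and put $\eta=\phi^3$ and $\sigma=d\eta(1-\phi)^4>\eta$. Let $X=x^2$ with probability $\eta/x^2$, and $X=1$ otherwise.

Use $M$ *hot* nodes and $dM$ *cold* nodes, where $dM$ is an integer. Each hot node has its own file of rate $1-\sigma$. Each cold node has its own file of rate $1-\phi$. Each hot–cold pair shares a file of rate $\phi(1-\phi)/M$.

Let $\pi$ read each shared file from its cold node, whose total rate is then $1-\phi^2$. Since $\mathbb EX<1+\eta$, this is stable. The hot nodes' own files have total weight $w_\phi$, which tends to $1/(d+1)$ as $\phi\to0$.

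Consider an M/G/1 queue with this service time and a rate $\Lambda$ with $\Lambda(1+\eta)<1$. Each summand in the Pollaczek–Khinchine formula is at most $1$ with probability $1/\mathbb EX$, and is otherwise uniform on $[1,x^2]$. For fixed $c>0$, the probability that the waiting time, or the sojourn time, exceeds $cx$ therefore tends as $x\to\infty$ to

$$1-\frac{1-\Lambda(1+\eta)}{1-\Lambda}=\frac{\Lambda\eta}{1-\Lambda}.\tag{14}$$

The value $P_\pi(x)$ does not depend on $M$. By (14), its limit is at most $w_\phi\eta/\sigma+\phi$. Fix $\phi$ so small that this is below $\varepsilon$ and $w_\phi>\sqrt\varepsilon-\varepsilon$.

Under LQ, each cold workload dominates that of a queue fed only by the node's own file. These comparison queues are independent. Let $\mathcal E$ be the event that at least $dM(1-\phi)^2\eta/\phi$ cold nodes have workload above $2x$. By (14) and Chebyshev's inequality, $\Pr(\mathcal E^c)=O(1/M)$, uniformly for large $x$.

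Fix a hot node $j$. On $\mathcal E\cap\{W_j<2x\}$, it receives the shared traffic of all those cold nodes. Thus

$$a_j\ge1-\sigma+d\eta(1-\phi)^3=1+\gamma,\qquad\gamma=d\eta\phi(1-\phi)^3>0.$$

Apply (4) to $g(w)=(2x-w)^+$. Since $X\ge1$, we have $K_jg\ge g-1/2$ and $\mathbb Ea_j\le1$. Hence

$$\tfrac12\ge\mathbb E[(a_j-1)g(W_j)]\ge\gamma x\Pr(\mathcal E,\,W_j\le x)-2x\Pr(\mathcal E^c).$$

So $\Pr(W_j\le x)\to0$ as $M,x\to\infty$, and $\liminf P_{\rm LQ}(x)\ge w_\phi$. Since $\bar F(x)\to0$, Lemma 2 completes the proof. ∎

## V. Numerical Results

The values below are exact heavy-traffic limits from Lemma 3, rounded. They are not simulations.

The advantage already appears with two nodes. For $\theta=(5,8)$ and $x=1/\delta$,

$$P_\pi\to\frac{e^{-5}+e^{-8}}2\approx3.5\times10^{-3},\qquad P_{\rm LQ}\to\frac{13e^{-5}+3e^{-13}}{16}\approx5.5\times10^{-3}.$$

For a long chain, let $\theta_j=a$ for $j\le qm$ and $\theta_j=b$ otherwise. As $m\to\infty$, the variable $\zeta_{qm+1}$ concentrates at $f=b^{-1}\ln\big(1+(1-q)b/(qa)\big)$. The excesses of the first $qm$ coordinates over it are the order statistics of independent exponentials of rate $a$. If $f<1$, the two limits are $qe^{-a}+(1-q)e^{-b}$ and $qe^{-a(1-f)}$.

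| $(q,a,b)$ | $P_\pi$ | $P_{\rm LQ}$ | Ratio |
|---|---|---|---|
| $(0.1,\,5,\,8)$ | $9.8\times10^{-4}$ | $3.7\times10^{-3}$ | 3.8 |
| $(0.01,\,10,\,15)$ | $7.6\times10^{-7}$ | $1.3\times10^{-5}$ | 17 |
| $(0.001,\,15,\,22)$ | $5.8\times10^{-10}$ | $4.4\times10^{-8}$ | 75 |

## VI. Conclusions

Probabilistic scheduling can beat lowest-queue access by an unbounded factor, even on identical exponential nodes. For a fixed code with $n>k$ on identical nodes, we found the exact order of this advantage. If probabilistic scheduling achieves tail probability $\varepsilon$, the worst case for least-workload access is of order $\sqrt\varepsilon$ over all finite-variance service times. For each fixed shifted exponential distribution, it is of order $(\varepsilon/\ln(1/\varepsilon))^{1-1/e}$.

The bounds hold for every placement, including an optimized one, while the matching examples use a prescribed placement. We have not determined the best dependence on $k$. The queue-length rule beyond identical exponential nodes also remains open.

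## References

[1] V. Aggarwal, A. O. Al-Abbasi, J. Fan, and T. Lan, "Taming tail latency for erasure-coded, distributed storage systems," arXiv:1703.08337, 2017.

[2] Y. Xiang, T. Lan, V. Aggarwal, and Y.-F. R. Chen, "Joint latency and cost optimization for erasure-coded data center storage," *IEEE/ACM Trans. Netw.*, vol. 24, 2016.

[3] V. Aggarwal and T. Lan, "Tail index for a distributed storage system with Pareto file size distribution," arXiv:1607.06044, 2016.

[4] V. Aggarwal and T. Lan, "Modeling and optimization of latency in erasure-coded storage systems," arXiv:2005.10855, 2020.

[5] W. Winston, "Optimality of the shortest line discipline," *J. Appl. Probab.*, vol. 14, 1977.

[6] V. Shah, A. Bouillard, and F. Baccelli, "Delay comparison of delivery and coding policies in data clusters," arXiv:1706.02384, 2017.

[7] S. Foss and N. Chernova, "On the stability of a partially accessible multi-station queue with state-dependent routing," *Queueing Syst.*, vol. 29, 1998.

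[8] W. Whitt, "Deciding which queue to join: Some counterexamples," *Oper. Res.*, vol. 34, 1986.

[9] D. Goldsztajn, S. C. Borst, and J. S. H. van Leeuwaarden, "Server saturation in skewed networks," arXiv:2404.06485, 2024.

[10] L. A. Hillas, R. Caldentey, and V. Gupta, "Heavy traffic analysis of multi-class bipartite queueing systems under FCFS," *Queueing Syst.*, vol. 106, 2024.

[11] E. Cardinaels, S. Borst, and J. S. H. van Leeuwaarden, "Multi-dimensional state space collapse in non-complete resource pooling scenarios," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 8, 2024.

[12] B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter, "Load balancing in the $L_p$ norm," in *Proc. IEEE FOCS*, 1995.

[13] B. Kalyanasundaram and K. R. Pruhs, "An optimal deterministic algorithm for online $b$-matching," *Theor. Comput. Sci.*, vol. 233, 2000.

[14] S. Pal and J. Pitman, "One-dimensional Brownian particle systems with rank-dependent drifts," *Ann. Appl. Probab.*, vol. 18, 2008.

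[15] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Syst.*, vol. 72, 2012.

[16] P. W. Glynn and A. Zeevi, "Bounding stationary expectations of Markov processes," in *Markov Processes and Related Topics*, IMS, 2008.

[17] V. I. Bogachev, N. V. Krylov, M. Röckner, and S. V. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations*. AMS, 2015.

[18] S. M. Ross, "Bounds on the delay distribution in GI/G/1 queues," *J. Appl. Probab.*, vol. 11, 1974.
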